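# NO FORMULA FOR FORGETFUL TEAMS: CROSS-TRAINING UNDER A PERFORMANCE FLOOR IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a team whose players improve by playing and whose lineups must stay close to its current best. When skills are durable, exact thresholds describe when a symmetric team locks itself in. We let unused skills decay, remove every deadline, and ask whether all players can ever be qualified, at the same moment, at the positions they want. We prove that no algorithm can tell. This holds with one learning rate, one forgetting rate, one qualification bar and two desired positions per player. Consequently no computable planning horizon is long enough, and no algorithm can compare the critical tolerance with a given rational number. If the bar may depend on the position, a single fixed team already makes the question undecidable. With durable skills the question is decidable, and under forgetting any positive margin makes a bounded search sufficient.

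## 1 Introduction

Anonymous (2027) introduced a model in which fielding a player improves that player, and every lineup must clear a *performance floor* set by the best lineup currently available. For durable skills, that paper gives closed-form tolerances for lock-in and for rotation. It also shows that qualification by a deadline can be planned in polynomial time when the team size is fixed. Under forgetting, its experiments look a fixed number of rounds ahead. It does not ask how far ahead is far enough.

For example, suppose Cy and Dee both want to learn tank and support. If skills last, the coach can qualify them in one arrangement and then turn to the other. If skills fade, the first arrangement deteriorates while the second is practiced, and it must be revisited before the floor rules it out. Their teammates have the same problem, and everyone draws on the same tolerance. We call a team *cross-trained* when all its desired player–position pairs are qualified at once. A coach who has found no way to achieve this in a thousand rounds would like to know whether to keep looking.

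One might expect forgetting to simplify the question, since it erases the distant past geometrically. We make three contributions:

- With forgetting, deciding whether a team can be cross-trained is equivalent to the halting problem (Theorem 2). The model is unmodified.
- With a separate bar for each position, the problem is undecidable for one fixed team, with the bars as the only input (Theorem 3).
- The problem is decidable without forgetting (Theorem 1), and it has an explicit horizon once a margin is allowed (Proposition 1).

**Relation to prior work.** The strongest hardness result we know for this model is NP-completeness with a deadline and pair-specific learning rates (Anonymous, 2027, Theorem 3). Caragiannis & Narang (2023) study repeated matchings with history-dependent values, without a floor. Perpetual scheduling can be PSPACE-complete (Ho & Ouaknine, 2015; Fotakis et al., 2026), but there a visit resets a task and the state space is finite. Undecidability is known for piecewise affine maps (Koiran et al., 1994) and for discounted-sum automata with several discount factors (Boker & Hefetz, 2023). Those reductions write a program into the maps or the automaton. Here all pairs obey the same two contractions, and there is one constraint, symmetric in the players.

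We borrow several ideas. The floor already serves as a knapsack constraint in Anonymous (2027), and packing equations into digits is standard for subset sum. Copying a word by exact timing and computing with two clock speeds come from timed and hybrid automata (Alur & Dill, 1994; Alur et al., 1995). Theorem 1 uses a gap argument in the spirit of Semenov (1984). Proposition 1 is an instance of the principle that robustness restores decidability (Asarin & Bouajjani, 2001).

## 2 Model: Skills That Fade Between Assignments

We use the model of Anonymous (2027). There are $n$ players and $n$ positions, and each round fields a perfect matching, or *lineup*. Player $i$ has skill $s_{i,r}\in[0,1]$ at position $r$. Fix a learning rate $\eta\in(0,1)$ and a forgetting rate $\delta\in[0,1)$, and write $q=1-\eta$ and $p=1-\delta$. The *deficit* $z=1-s$ of a pair changes by

$$z\mapsto qz\quad\text{if the pair is played},\qquad z\mapsto\delta+pz\quad\text{otherwise}.$$

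A lineup has value $P(M)=\sum_i s_{i,M(i)}$, and $P^*$ is the largest current value. At tolerance $\varepsilon\in(0,1)$, a schedule is *floor-feasible* if each lineup satisfies $P(M)\ge(1-\varepsilon)P^*$ when played. Player $i$ desires the positions in a set $D_i$. A pair is *qualified* when its skill is at least the bar $\theta\in(0,1)$.

**Definition 1 (Cross-training).** *A team can be cross-trained at tolerance $\varepsilon$ if some finite floor-feasible schedule ends with every desired pair qualified. Its critical tolerance $\varepsilon_c$ is the infimum of such $\varepsilon$, or $1$ if there is none.*

The problem CROSS-TRAINING asks whether this is possible, given the desired sets and rational initial skills and parameters.

## 3 When Cross-Training Can Be Decided

Even with durable skills there are infinitely many states, and a lineup can become acceptable through an arbitrarily small change in skill.

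**Theorem 1 (Durable skills).** *For $\delta=0$, CROSS-TRAINING is decidable.*

A lineup that has been played often enough stays acceptable forever, so the floor needs checking only boundedly many times (Appendix A.1). Forgetting destroys this property, but it gives an approximate substitute.

**Proposition 1 (A margin gives a horizon).** *Let $\delta,\gamma>0$, and choose $k\ge1$ with $\max(p,q)^k\le\gamma\eta/2$. If a team can be cross-trained at tolerance $\varepsilon$ and bar $\theta$, it can be cross-trained at tolerance $\varepsilon+\gamma$ and bar $\theta-\gamma$ within $k+(n!)^k$ rounds.*

For a fixed team, this horizon is polynomial in $1/\gamma$ (Appendix A.2).

## 4 Can a Planner Know When to Give Up?

A *queue machine* has a finite control and a queue of letters. Each step removes the first letter, changes the state and appends a word of bounded length. The machine halts on reaching a designated state, distinct from its initial state. Queue machines simulate Turing machines, as do even their special case, tag systems (Cocke & Minsky, 1964). In particular, some fixed queue machine has an undecidable halting problem on nonempty inputs.

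**Theorem 2 (Forgetting makes cross-training undecidable).** *From a queue machine and a nonempty input, one can compute a team with $\delta>0$ and a rational tolerance $\varepsilon_0$ as follows. The desired sets are $D_i=\{A(i),B(i)\}$ for two disjoint lineups $A,B$.*

- *(a) If the machine halts, the team can be cross-trained at some tolerance below $\varepsilon_0$.*
- *(b) Otherwise, it cannot be cross-trained at $\varepsilon_0$.*
- *(c) In both cases, some infinite schedule is floor-feasible at $\varepsilon_0$ and qualifies each desired pair infinitely often.*

Successful schedules can be enumerated, so CROSS-TRAINING is equivalent to the halting problem. By (c), these teams need never lose any single desired position. The difficulty lies in holding them all together.

**Corollary 1 (No horizon, no exact threshold).** *No computable function of the instance bounds the length of a shortest successful schedule. No algorithm decides, given a team and a rational number, whether $\varepsilon_c$ is smaller than that number.*

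A bound would allow exhaustive search, and $\varepsilon_c<\varepsilon_0$ holds exactly when the machine halts.

**Theorem 3 (One team suffices).** *There are fixed $n,\eta,\delta,\varepsilon$, initial skills and desired sets for which CROSS-TRAINING is undecidable when the input is a rational bar $\theta_r$ for each position $r$.*

**How a team computes.** The team is divided into squads, each with two formations. A resting formation gathers rust, and the floor lets the team clear rust only as fast as it accumulates. A planner who underspends never catches up. Each round therefore poses a subset-sum problem, and the squad sizes are chosen so that its solutions trace walks in a prescribed graph.

The walk leaves faint marks in the skills. Formations that play more often erase their marks faster, which gives two decay speeds from a single learning rate. Near the end, two rounds clear the floor only if the fast marks cancel the slow ones. This forces two sequences of letters, recorded at different times, to agree, just as the writes and reads of a queue agree. Appendix B gives the construction.

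## 5 Conclusion

The exact thresholds known for durable skills have no general counterpart for cross-training under forgetting. A planner can work with a margin or restrict the class of teams, but a longer look-ahead cannot settle every case.

Our teams are very large, learn quickly and forget slowly. We do not settle the problem for five players or for moderate rates, nor the reachability of a single pair under forgetting.

## References

R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science*, 126, 1994.

R. Alur et al. The algorithmic analysis of hybrid systems. *Theoretical Computer Science*, 138, 1995.

Anonymous. Practice makes permanent: Lock-in when assignment creates its own evidence. Under review, ICLR 2027.

E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *LICS*, 2001.

U. Boker and G. Hefetz. Discounted-sum automata with multiple discount factors. arXiv:2307.08780, 2023.

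I. Caragiannis and S. Narang. Repeatedly matching items to agents fairly and efficiently. In *SAGT*, 2023.

J. Cocke and M. Minsky. Universality of tag systems with $P=2$. *Journal of the ACM*, 11, 1964.

D. Fotakis et al. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

H.-M. Ho and J. Ouaknine. The cyclic-routing UAV problem is PSPACE-complete. In *FoSSaCS*, 2015.

P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

A. L. Semenov. Logical theories of one-place functions on the set of natural numbers. *Mathematics of the USSR-Izvestiya*, 22, 1984.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Choose $J$ with $q^J\le\varepsilon$. A lineup played $J$ times has value at least $(1-\varepsilon)n$ forever, so it always clears the floor. Call it *settled*. Any schedule plays unsettled lineups in at most $J\cdot n!$ rounds.

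Enumerate the possible sequences of these lineups. For each sequence, introduce nonnegative integer variables counting the plays of each settled lineup in each gap, including the final gap. A pair played $k$ times has deficit $z(0)q^k$, and the counts $k$ are affine in the variables. The floor tests for unsettled lineups and the final qualification tests are thus finitely many inequalities $\sum_e c_eq^{k_e}\ge0$ with rational $c_e$.

Each inequality is effectively expressible in Presburger arithmetic, by induction on its number of nonzero terms. Split into cases by the order of the exponents. If the two smallest differ by more than a computable bound, the term with the smallest exponent determines the sign. Otherwise, split by their difference and merge the two terms. Presburger arithmetic is decidable. □

### A.2 Proof of Proposition 1

Take a successful schedule of length at least $k$. Form the directed graph whose vertices are its blocks of $k$ consecutive lineups and whose arcs are its blocks of $k+1$. A shortest path from its first block to its last gives a schedule of length at most $k+(n!)^k$.

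The first $k$ rounds are unchanged. Each later round shares its lineup and its $k$ predecessors with some original round, so the two skill matrices differ entrywise by at most $\gamma\eta/2$. Since $P^*\ge n\eta$ after the first round,

$$P(M)\ge(1-\varepsilon)P^*-n\gamma\eta\ge(1-\varepsilon-\gamma)P^*.$$

The last $k$ lineups also agree, so the final skills differ by at most $\gamma$. □

## B The Full Hardness Construction

We first choose the squad sizes, then a small rational $\delta>0$, and finally $q=p^m$ for a large integer $m$. Constants in $O(\delta^3)$ depend only on the sizes. Constants in $O(q)$ may also depend on $\delta$, but not on $m$ or the schedule. All the estimates are effective.

### B.1 The floor as a budget

A *squad* $g$ consists of $L_g\ge2$ players and as many positions. Lineup $A$ gives its $i$th player its $i$th position, and $B$ gives that player the next position cyclically. Pairs outside $A\cup B$ start at skill $0$. A lineup inside $A\cup B$ uses either formation $A$ or formation $B$ in each squad. The pairs of one formation will always share a deficit.

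The *incumbent* formation is the one played last. It has been played for a *run* of $r_g\ge1$ consecutive rounds, and the squad's *age* is $a_g=r_g-1$. Switching resets the age to $0$, and staying increases it by $1$. Let $x_g$ and $y_g$ be the deficits of the incumbent and resting formations. We will start with

$$x_g\le q,\qquad 1-p^{r_g}\le y_g\le1-p^{r_g}+q, \tag{1}$$

and both moves preserve these bounds.

For a lineup inside $A\cup B$, define its *cost* $c$ and a second-order term $Q$, and define the team's *load* $W$:

$$c=\sum_{g\text{ switches}}L_gr_g,\qquad Q=\sum_{g\text{ switches}}L_g\binom{r_g}{2},\qquad W=\sum_gL_ga_g.$$

A round changes the load by exactly $n-c$. The *loss* of any lineup is $1-P(M)/P^*$.

**Lemma B.1 (budget).** *Suppose only lineups inside $A\cup B$ have been played. Every lineup of loss at most $\delta$ lies inside $A\cup B$ and has $c\le n$. For lineups inside $A\cup B$ with $c\le n$,*

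$$n\cdot\mathrm{loss}=\delta c-\delta^2Q+O(\delta^3)+O(q). \tag{2}$$

*Proof.* Take $q<\min(\delta,1/n)$. A lineup outside $A\cup B$ has total deficit at least $1$. Hence the incumbents form the best lineup, with total deficit $Z^*=\sum_gL_gx_g\le nq$. Outside lineups have loss at least $1/n-O(q)>\delta$. Inside lineups have

$$\mathrm{loss}=\frac{\sum_{g\text{ switches}}L_g(y_g-x_g)}{n-Z^*}=\frac1n\sum_{g\text{ switches}}L_g(1-p^{r_g})+O(q). \tag{3}$$

The last sum is at least $1-p^c$, and $1-p^{n+1}>\delta n$ for small $\delta$. This excludes $c>n$. Expanding (3) gives (2). □

Thus the load never decreases at tolerances up to $\delta$.

### B.2 The instance

**The program graph.** Choose $C$ so that the letters lie in $\{1,\dots,C\}$ and each step appends at most $C$ letters. An edge $e$ of the program graph writes a letter $\mathrm{wr}(e)$, reads a letter $\mathrm{rd}(e)$, or is blank. Absent labels equal $0$.

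The graph begins with a blank edge $e_0:\omega\to o$. A second blank edge leads from $o$ to a path that writes the input and ends at the initial state. Each instruction is a path that reads one letter and then writes the appended word. The halting node $v_0$ has a loop reading each letter. Every node except $\omega$ and $o$ has a blank loop.

The team traverses this graph backwards. Replace each edge $e:x\to y$ by arcs $y\to e^1\to e^2\to e^3\to x$, and call the resulting vertex set $V$. The vertices $e^1,e^3$ are *odd* and all others are *even*, so every arc changes parity. Put $\tau_1=e_0^1$ and $\tau_2=e_0^3$. The arc $\tau_2\to\omega$ is the *exit*.

**Memory squads.** There is one squad for each type $j\in\{1,2\}$ and each $\sigma\in\{0,1\}^V$. Put $\chi_v=2\sigma_v-1$ and $\chi_S=\prod_{v\in S}\chi_v$. The squad has size

$$L_j(\sigma)=\mu_j+\sum_{\{u,v\}}K_j(u,v)\chi_u\chi_v+\sum_{|S|\ge3}t_{j,S}\chi_S.$$

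The $\mu_j$ and $t_{j,S}$ are parameters. The symmetric coefficients $K_j$, for $u\ne v$, use further parameters $\gamma_{j,\mathrm{even}},\gamma_{j,\mathrm{odd}},d_{uv},\nu$:

- On an arc $u\to v$ whose tail has parity $\pi$, put $K_1=\gamma_{1,\pi}+d_{uv}$ and $K_2=\gamma_{2,\pi}-d_{uv}$. Here $d_{uv}$ is a parameter if $u$ is even and $v\notin\{\tau_1,\tau_2\}$, and is $0$ otherwise. On the exit, add $\nu$ to $K_1$.
- For $e\ne e_0$, put $K_1(e^1,\tau_1)=\nu\,\mathrm{wr}(e)$, $K_2(e^1,\tau_1)=-\nu\,\mathrm{rd}(e)$, and $K_j(e^3,\tau_2)=-K_j(e^1,\tau_1)$.
- All other coefficients vanish.

With the convention $K_j(v,v)=\mu_j$, orthogonality gives

$$\sum_\sigma L_j\chi_v=0,\qquad\sum_\sigma L_j\chi_u\chi_v=2^{|V|}K_j(u,v). \tag{4}$$

Time is divided into *periods* of $R=30C$ rounds, numbered $0,\dots,R-1$. Let $b_j(v)=R-5$ if $j=1$ and $v$ is even, and $b_j(v)=5$ otherwise. Put $\rho_j(v)=R-b_j(v)\ge5$. To *follow* a walk $v_0,v_1,\dots$ means that in the period of $v$, squad $(j,\sigma)$ plays $B$ in rounds $\sigma_v,\dots,\sigma_v+b_j(v)-1$ and plays $A$ otherwise. The squad is *early* if $\sigma_v=0$ and *late* if $\sigma_v=1$. Actual play starts with the period of $v_1$.

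After round $0$ of a period entered by $u\to v$, the age is $\sigma_v(\rho_j(u)-\sigma_u)$. After any other round, it depends on $\sigma$ only through $\sigma_v$. By (4), the memory load is a linear form in the parameters that depends only on the round and on the parity of $v$, since $d_{uv}$ cancels between the types. The one exception is round $0$ after the exit, where it differs by a nonzero multiple of $\nu$.

**Clock squads.** The *phases* form a cycle $0\to1\to\dots\to2R-1\to0$ with a tail $R-1\to1'\to\dots\to14'$. Phases $0,\dots,R-1$ are the rounds of odd periods, and the rest of the cycle covers even periods. Phase $1'$ replaces phase $R$ when the exit is taken. In later tail phases, all memory squads switch every round. Write $k^-$ for the unique predecessor of phase $k$. The following squads have prescribed ages after each phase.

- Two *payers* have size $H$. Their ages alternate between $(0,1)$ and $(1,0)$ on the cycle. Neither switches on the tail.
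- Six *bearers* have sizes $2H-\xi_i$. After cycle phase $k$, bearer $i$ has age $(k-1-i)\bmod6$. On the tail, their multisets of ages are

  002345, 001345, 001245, 001235, 001234, 001134, 001124, 001123, 001122, 000122, 000112, 000111, 000011, 000001.

  Each multiset arises from the previous one, starting with 012345, by resets and increments. Fix one such realization. The bearers' total age $J_k$ is $15$ on the cycle and $15-i$ at $i'$.
- Each phase $k$ has a *guard* of size $h_k$. Its age is $1$ after $k^-$, $2$ after $k$, and $0$ otherwise.
- Each phase $k$ has a *token*, whose age is $1$ after $k$ and $0$ otherwise. Its size is chosen so that the total load after $k$ is $W_0=31H-15$ on the cycle and $W_0+i$ at $i'$.
- One *filler* always has age $0$. Its size makes $n=17H$.

Let the parameters be distinct positive powers of a large integer $\Gamma$, with

$$H>\xi_1>\dots>\xi_6>h_2>\mu_1>\mu_2>\text{all others}.$$

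Every size is an integer affine form in the parameters, with coefficients independent of $\Gamma$. Token sizes do not involve $H$, and their $\xi$-terms are $\sum_i\xi_ia_i(k)>0$, where $a_i(k)$ is the age of bearer $i$. So all sizes are at least $2$. Payers, bearers and the filler are *heavy*, of *weight* $1$, $2$ and $3$ respectively. As $\Gamma\to\infty$, their sizes are $(1+o(1))H$ times their weights.

A schedule is *regular* if it follows a walk and the phases as described. After $14'$, a regular schedule has three more rounds. First everyone except the payers switches, leaving the payers at ages $16$ and $15$. Then the older payer switches alone, and then the other. All ages end at most $2$. Cycle rounds and the last two rounds cost $n$. The fifteen rounds in between cost $n-1$.

**Initial skills and the bar.** Clock squads start just after phase $2R-1$, with the deficits that repeat with period $2R$. These form the rational fixed point of an affine contraction preserving (1), so they satisfy (1). Memory squads start as if they had played the period of $v_0$ from zero deficits. Put $\theta=p^3-q$. By (1), all desired pairs are qualified exactly when every age is at most $2$.

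### B.3 Successful schedules are regular

**Lemma B.2 (almost nothing is wasted).** *If a schedule has all losses at most $\delta$ and ends with all ages at most $2$, its load stays in $[31H-15,\,31H]$.*

*Proof.* Let $U$ be the load of the heavy squads, computed with weights in place of sizes. Their weighted cost in a round is an integer, so Lemma B.1 bounds it by $17$ for large $\Gamma$. Their weights sum to $17$. Hence $U$ never falls below its initial value $31$.

The two initially oldest bearers cannot switch together, so the schedule has at least two rounds. Two rounds before the end, every heavy squad of positive age must still switch, and its first such switch pays more than its share of $U$. Since $31>17$, each of the last two rounds contains such a first switch. So one heavy squad ends at age $0$ and another at age at most $1$. The final load is at most $2n-3H=31H$, and the load never decreases. □

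**Lemma B.3 (rigidity).** *Suppose a schedule is regular so far and its latest phase $k_0$ is on the cycle. If the next lineup lies inside $A\cup B$ and leaves the load in $[31H-15,\,31H]$, the schedule remains regular.*

*Proof.* The new ages are bounded independently of $\Gamma$. For large $\Gamma$, the new load must therefore have coefficient $31$ on $H$ and coefficient $0$ on every other parameter.

*The clock.* Let $a_*\in\{0,1\}$ be the filler's new age. Subtract $a_*$ from every new age. This removes the filler from the load and lowers the load by $17Ha_*$. Let $w_k$ be the reduced age of token $k$. The coefficients of $h_k$, $\xi_i$ and $H$ give these equations for the reduced ages:

$$\text{guard }k=2w_k+w_{k^-},\qquad\text{bearer }i=\sum_kw_ka_i(k),\qquad2\sum_kw_kJ_k+\text{payers}=31-17a_*.$$

Suppose $a_*=1$. The payers total between $-2$ and $1$, so $\sum w_kJ_k\in\{7,8\}$. Also $w_{k_0}=\pm1$, and every other $w_k$ is $0$ or $-1$. Reduced guard ages are at least $-1$, so $w_k=-1$ forces $w_{k^-}=1$ and hence $k^-=k_0$. Therefore $w_{k_0}=1$ and $\sum w_kJ_k\in\{15,1,0,-14\}$, a contradiction.

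Thus $a_*=0$ and $\sum w_kJ_k\in\{14,15\}$. If $w_k\ge1$, guard $k$ has age at least $2$, so its previous age was positive. Hence $k=k_0$ or $k^-=k_0$. Since $w_{k_0}\in\{0,2\}$, exactly one successor of $k_0$ has $w_k=1$ and all other $w_k$ vanish. The equations now give the prescribed ages of the guards and bearers. The payers' total, $1$ or $3$, determines their move.

*The memory.* It follows that the memory load, and hence the memory cost, has the coefficients prescribed for the new phase. Let $G_j(\sigma)$ be the run length of squad $(j,\sigma)$ if it switches, and $0$ otherwise. The coefficients of the $t_{j,S}$ show that the multilinear polynomial $G_j$ has degree at most $2$. The coefficient of $\mu_j$ shows that its mean is the prescribed one. In particular, no squad of type $j$ switches in a round where none should.

Let $u$ and $v$ be the previous and current vertices, and write $\rho=\rho_j(u)$ and $b=b_j(v)$. Four rounds remain.

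| Round | Run lengths before the round | Squads that should switch |
|---|---|---|
| $0$ | $\rho-\sigma_u$ | early, for some successor $v$ of $u$ |
| $1$ | early $1$; late $\rho+1-\sigma_u$ | late |
| $b$ | early $b$; late $b-1$ | early |
| $b+1$ | early $1$; late $b$ | late |

Fix the one or two coordinates that determine the run length $r$. On each resulting subcube, $G_j=rf$ with $f$ Boolean. A quadratic monomial in the free coordinates has the same coefficient in $G_j$ on every subcube, because $\deg G_j\le2$. That coefficient is $r$ times an integer in $[-2,2]$. Each row of the table contains two coprime run lengths, one of them at least $5$, so the coefficient is zero. Thus $f$ is affine and Boolean, so it is a constant, $\sigma_x$ or $1-\sigma_x$. Its mean is $0$, $\frac12$ or $1$.

In rounds $1$ and $b+1$, sum the means of $G_j$ over the subcubes. Omitting any late squad loses at least $5/2$, while early squads contribute at most $2$. So exactly the late squads switch. In round $b$, the means $\phi_0,\phi_1$ of $f$ satisfy $b\phi_0+(b-1)\phi_1=b$, which forces $(\phi_0,\phi_1)=(1,0)$.

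In round $0$, write $G_j=\rho(1-\sigma_u)f_0+(\rho-1)\sigma_uf_1$, and let $c_i(x)$ be the coefficient of $\sigma_x$ in $f_i$. The only quadratic monomials of $G_j$ are $\sigma_u\sigma_x$, with coefficients

$$(\rho-1)c_1(x)-\rho\,c_0(x). \tag{5}$$

A regular move has cost function $(1-\sigma_v)(\rho-\sigma_u)$. So the coefficient of $\gamma_{j,\pi}$, for $\pi$ the parity of $u$, shows that (5) sums to $1$ over the successors of $u$. The corresponding sums of $c_0$ and of $c_1$ lie in $\{0,\pm1\}$, so both equal $-1$. Hence $f_0=1-\sigma_{v'}$ and $f_1=1-\sigma_{v''}$ for successors $v',v''$.

If $u$ has only one successor, this is the regular move. Otherwise $u$ is even, $\rho_1(u)\ne\rho_2(u)$, and each outgoing arc has its own parameter $d_{ux}$. These parameters force (5) to agree between the types. If $v'\ne v''$ for type $j$, then (5) equals $\rho_j$ at $v'$. For the other type $j'$ it lies in $\{0,1,\rho_{j'},1-\rho_{j'}\}$, a contradiction. So each type uses a single successor, and both use the same one. Finally, the coefficient of $\nu$ shows that the arc is the exit exactly when the new phase is $1'$. □

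### B.4 What the floor reads

A walk from $v_0$ to $\tau_2$ is the reversal of a program path $e_0,e_1,\dots,e_T$ that ends at the halting node. Define

$$\alpha_1=2R(m+1),\qquad\alpha_2=4R+20(m-1),\qquad F=\sum_{i=1}^T\Big(\mathrm{wr}(e_i)\,p^{\alpha_1i}-\mathrm{rd}(e_i)\,p^{\alpha_2i}\Big).$$

For large $m$, we have $\alpha_1>(C+1)\alpha_2$ and $\alpha_2\ge m$. The two *tests* are round $2$ of the periods of $\tau_1$ and $\tau_2$.

**Lemma B.4 (the tests).** *There is a computable rational $\varepsilon_0\in(0,\delta)$ such that in a regular schedule every round other than the tests has loss below $\varepsilon_0$. If $F=0$, so do the tests. If both tests have loss at most $\varepsilon_0$, then $|F|\le O(q)\,p^{\alpha_2T}$.*

*Proof. Phase 2.* No memory squad switches in this phase, and the clock is periodic. The loss in (3) is therefore $D_0/(n-Z^*)$ for a constant $D_0>0$, and only the memory part of $Z^*$ varies.

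Over the period of $v$, the $B$-deficit of a memory squad changes by

$$z\mapsto\lambda z+1-p^\rho-\sigma_v\,\delta p^{\rho-1}(1-q^b),\qquad\lambda=p^\rho q^b, \tag{6}$$

where now $\rho=\rho_j(v)$ and $b=b_j(v)$. Four consecutive factors $\lambda$ multiply to $p^{\alpha_j}$. At the start of the period of $v_N$, with $N$ odd, iteration gives

$$z=\bar z_j-\beta_j(N)-\sum_{i=1}^N\kappa_{j,i}\,\chi_{v_{N-i}}.$$

Here $\bar z_j$ is the periodic value of (6) with $\frac12$ in place of $\sigma_v$. The transient $\beta_j(N)$ is positive, because the deficits started at $0$, and it is at most the product of the first $N$ factors $\lambda$. The coefficient $\kappa_{j,i}$ is $\frac\delta2p^{\rho-1}(1-q^b)$ for period $N-i$, multiplied by the factors $\lambda$ of the $i-1$ later periods.

Before round $2$, the incumbent deficit is $q^2z$ for early squads and $q(\delta+pz)$ for late ones. By (4), the memory part of $Z^*$ is

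$$2^{|V|-1}q\sum_j\Big[\mu_j\big(\delta+(p+q)(\bar z_j-\beta_j(N))\big)-(p-q)\sum_{i=1}^N\kappa_{j,i}K_j(v_N,v_{N-i})\Big].$$

Let $Z_0$ be the value of $Z^*$ obtained by deleting $\beta_j(N)$ and replacing the inner sum by $\kappa_{j,1}\gamma_{j,\mathrm{even}}$. Put $\varepsilon_0=D_0/(n-Z_0)$. Then $\varepsilon_0-\mathrm{loss}$ has the sign of

$$X_N=\frac{p+q}{p-q}\sum_j\mu_j\beta_j(N)+(\kappa_{1,1}-\kappa_{2,1})\,d_{v_{N-1}v_N}+\sum_j\sum_{i=2}^N\kappa_{j,i}K_j(v_N,v_{N-i}).$$

The first term is positive and the last is $O(q)$. Moreover $\kappa_{1,1}-\kappa_{2,1}=\frac\delta2(p^4-p^{R-6})+O(q)$. Away from the tests $d_{v_{N-1}v_N}\ge1$, so $X_N>0$.

At the tests, $N=4T+1$ or $4T+3$ and the middle term vanishes. The vertices $e_i^1$ and $e_i^3$ precede $\tau_1$ and $\tau_2$, respectively, by $4i$ periods. Both types have $b=5$ in odd periods, so $\kappa_{j,4i}=\kappa p^{\alpha_ji}$ with the common factor $\kappa=\delta(1-q^5)/(2pq^5)$. The last term of $X_N$ is therefore $\nu\kappa F$ at the first test and $-\nu\kappa F$ at the second. The first term is positive and at most a constant times $p^{\alpha_2T}$. Since $1/\kappa=O(q)$, both claims about the tests follow.

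*The other rounds.* Let $Q_2$ be the value of $Q$ in phase $2$. Since $Z_0=O(q)$, equation (2) gives

$$n\varepsilon_0=\delta n-\delta^2Q_2+O(\delta^3)+O(q).$$

As $Q_2>0$, we get $0<\varepsilon_0<\delta$. Rounds of cost $n-1$ have smaller loss. For the remaining rounds it suffices to show $Q>Q_2$.

In cycle phase $k$, the quantity $Q$ receives $H$ from a payer and $15(2H-\xi_i)$ from the switching bearer. It also receives the size of token $k^-$, and $3h_{k^-}$ from guard $k^-$. No other contribution involves $H$, the $\xi_i$ or $h_2$. The coefficient of $H$ is always $31$. That of $\xi_1$ is $-10$ when $k\equiv2\pmod6$ and nonnegative otherwise. Among phases $k\equiv2\pmod 6$, all $\xi$-coefficients agree, and the coefficient of $h_2$ is $-1$ at $k=2$ and $0$ elsewhere. So phase $2$ is the unique minimizer on the cycle. The last two rounds have $Q=\binom{17}{2}H>Q_2$. □

### B.5 Proof of Theorem 2

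**Completeness (halting gives a schedule).** Call the index of an edge on a program path its *time*. Write the $\ell$ input letters at times $(\ell+1)\alpha_2,\dots,2\ell\alpha_2$. Read a letter written at time $i\alpha_2$ at time $i\alpha_1$. After each read, make the instruction's writes at the next multiples of $\alpha_2$. Blank loops fill the gaps.

Since $\alpha_1>(C+1)\alpha_2$, loading ends before the first read, and each instruction's writes end before the next read. At the halting node, read the remaining letters at their appointed times. Every write now cancels its read, so $F=0$. By Lemma B.4, the corresponding regular schedule has all its finitely many losses below $\varepsilon_0$. It ends with all ages at most $2$, which proves (a).

**Soundness (a schedule gives halting).** Suppose a schedule succeeds at $\varepsilon_0$. By Lemmas B.1–B.3, it is regular until it leaves the cycle. It must leave, because on the cycle some bearer has age $5$. So it passes both tests, and $|F|\le O(q)p^{\alpha_2T}$.

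Collect powers as $F=\sum_Dc_Dp^D$, with integers $|c_D|\le C$. We claim that $c_D=0$ for all $D\le\alpha_2T$. Put

$$\zeta=\inf\big\{|c+c'p^i|:\ c,c',i\in\mathbb Z,\ 1\le|c|\le C,\ |c'|\le C,\ i\ge1\big\}.$$

For $\delta<1/C$, the denominator of $p$ exceeds $C$, so none of these numbers vanishes. Only finitely many are below $\frac12$. Thus $\zeta$ is positive, computable and independent of $m$.

Let $D$ be least with $c_D\ne0$, if there is one. The interval $[D,D+m)$ contains at most one multiple of each $\alpha_j$, so

$$|F|\ge p^D\Big(\zeta-\frac{2Cq}{1-q}\Big).$$

For large $m$ this is impossible when $D\le\alpha_2T$, which proves the claim.

Hence each read at time $i$ matches a write of the same letter at the earlier time $i\alpha_2/\alpha_1$. Each write up to time $T\alpha_2/\alpha_1$ is matched in this way. The matching preserves order, so the $k$th read returns the $k$th letter written. The path therefore follows the true computation and reaches the halting node. This proves (b).

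**Each pair separately.** Follow the blank loop at $v_0$ forever. There are no tests, so the schedule is floor-feasible. Every squad switches infinitely often, and a pair just played has skill at least $1-q>\theta$. This proves (c). □

### B.6 Proof of Theorem 3

Fix a queue machine with an undecidable halting problem. Replace the path that writes the input by one loading node. It has a blank loop, a loop writing each letter, and a blank edge to the initial state. The team and $\varepsilon_0$ no longer depend on the input, and the lemmas are unchanged.

Given an input, take the program path that loads it at the times used in B.5 and then moves immediately to the initial state. Its reversal gives a walk segment $\hat v$ that ends at $\tau_2$ and avoids $v_0$. Let $\hat r_g$ be the regular run lengths at the end of the period of $\tau_2$.

Give the positions of a clock squad the bar $p^{\hat r_g}-q$. Give those of a memory squad the bar $1-\hat z_g$, where $\hat z_g$ results from applying (6) along $\hat v$ to the starting deficit $1$. Every bar lies in $[p^{\hat r_g}-q,\ p^{\hat r_g}]$, so incumbent formations always meet it.

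If the machine halts, stop the schedule of B.5 after the period of $\tau_2$. Its walk ends with $\hat v$. By (1) and the monotonicity of (6), all bars are met.

Conversely, suppose a schedule that is floor-feasible at $\varepsilon_0$ meets the bars. By (1), its final run lengths satisfy $r_g\le\hat r_g$, so its final load is at most $W_0$. The load is therefore constant, and $r_g=\hat r_g$ at the end. By Lemma B.3, the schedule is regular and ends after phase $R-1$.

Suppose its walk does not end with $\hat v$. Align the two at their ends. Since $\hat v$ avoids $v_0$, there is a last period in which they disagree. Choose a memory squad that is early there in the actual walk and late in $\hat v$. After that period its actual $B$-deficit is at least $1-p^\rho$, while the reference deficit is at most $1-p^{\rho-1}+q<1-p^\rho$. All later periods apply the same strictly increasing maps to both, so this squad misses its bar, a contradiction.

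The program path therefore loads the prescribed input, and the schedule passes both tests. By the soundness argument of B.5, the machine halts. □
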